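# Supercritical and Subcritical Loss of Stability in Nonlinear Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a bifurcation theorem of Andronov–Hopf type for smooth systems under arbitrary switching, in any dimension and with any finite number of subsystems. We assume that the worst-case Lyapunov exponent of the linearization at a common equilibrium crosses zero with nonzero speed. We also assume that it is simple at the crossing, meaning that areas still decay exponentially. Simplicity is automatic for Hurwitz subsystems in the plane, and is open and dense in the Hausdorff metric in every dimension. From the Taylor terms of order at most three we construct a first Lyapunov coefficient, which is nonzero for generic cubic terms. If it is negative, the critical system is asymptotically stable with worst-case decay rate $t^{-1/2}$, and the amplitude after the bifurcation obeys a square-root law. If it is positive, the critical system is not asymptotically stable, and periodic solutions collapse onto the equilibrium from the stable side. Under a finiteness condition on the worst-case trajectories we obtain a closed formula for the coefficient.

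## 1. Introduction

A machine or network that moves between several operating modes is often modelled as a switched system [15]. When the order and timing of the modes are unknown, one asks for stability under every switching signal. We study how this property is lost as a real parameter $\theta$ varies in

$$\dot x=f_{\sigma(t)}(x,\theta),\qquad x\in\mathbb R^n,\qquad f_p(0,\theta)=0. \tag{1.1}$$

The signal $\sigma$ takes values in $\mathcal P=\{1,\dots,m\}$, is piecewise constant, and switches finitely often on bounded intervals.

Let $\lambda(\theta)$ be the largest exponential growth rate that switching can produce in the linearization. Its sign decides local stability, but it does not tell us what happens when the stability boundary is crossed. Solutions may settle into a small oscillation, or the basin of attraction may already have collapsed. For a single differential equation this is decided by the first Lyapunov coefficient [14]. Our aim is to obtain such a theory under arbitrary switching.

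Our starting point is the work of Shevchenko and Liu [21]. They classify the codimension-one bifurcations of planar switched linear systems and prove a planar linearization principle, which is inconclusive at the bifurcation itself. Planar nonlinear systems are also studied in [5], and systems with a common weak Lyapunov function in [12]. Bifurcations of control sets are investigated in [8, 9]. In particular, Grünvogel [11] uses Lyapunov exponents of both signs, with an accessibility hypothesis, to find control sets near a common equilibrium. The literature on Hopf bifurcation in piecewise-smooth systems (see [3, 6]) concerns a prescribed state-dependent switching rule, which is a different problem.

One might try to find the worst signal for the linearization and apply the classical theory to it. There are two obstacles. First, the periodic description of the worst case available in dimensions two and three [4, 20] fails in dimension four [18]. Second, even in the plane this procedure gives the wrong answer. In Example 4.1 every periodic signal makes the origin asymptotically stable, yet the switched system is unstable.

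We therefore treat all nearly worst signals at once. Suppose that the exponent $\lambda(0)=0$ is simple in the sense of Section 2.1. We define a coefficient $\ell\in(-\infty,+\infty]$, nonzero for generic cubic terms, whose sign decides asymptotic stability at $\theta=0$ (Theorem 3.1). If $\lambda$ crosses zero with positive speed, our main result, Theorem 4.1, gives the following alternative.

- If $\ell<0$, a fixed neighbourhood is attracted to the origin for small $\theta\le0$. For small $\theta>0$ it is attracted to a ball of radius $O(\sqrt\theta)$, which contains periodic solutions of amplitude comparable to $\sqrt\theta$.
- If $\ell>0$, there are nonzero periodic solutions for all small $\theta<0$, and they shrink to the origin as $\theta\uparrow0$.

No description of the worst-case signals is needed. Under a further finiteness condition, which always holds for Hurwitz subsystems in the plane, Theorem 3.4 shows that

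$$\ell=\limsup_{\bar a\to0}\left(\bar\psi+\frac{\bar\varphi^{\,2}}{4|\bar a|}\right).$$

Here $\bar a,\bar\varphi,\bar\psi$ are the mean linear, quadratic and cubic coefficients along a periodic signal from a class defined in Section 2.2. The second term measures what a signal gains by giving up a little linear growth to exploit the quadratic terms.

The paper is organized as follows. Section 2 sets up a reduction to scalar periodic equations, with estimates independent of the period. Section 3 treats the critical case. Section 4 contains the bifurcation theorem, explicit planar criteria, and an example showing that simplicity cannot be dropped. Section 5 concludes. The technical proofs are given in Appendices A and B.

## 2. Preliminaries

### 2.1. Standing assumptions

Let $n\ge2$, and let each $f_p$ be $C^4$ near $(0,0)$. Write $A_p(\theta)=D_xf_p(0,\theta)$ and

$$f_p(x,\theta)=A_px+\theta B_px+Q_p(x,x)+N_p(x)+O(\theta^2|x|+|\theta||x|^2+|x|^4), \tag{2.1}$$

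where $Q_p$ is symmetric bilinear, $N_p$ is cubic, and $|\cdot|$ is the Euclidean norm.

Let $\Phi_\sigma(t,s)$ be the transition matrix of $\dot x=A_{\sigma(t)}x$. For $\mathcal A=\{A_p\}$ set

$$\lambda(\mathcal A)=\lim_{t\to\infty}\frac1t\log\sup_\sigma|\Phi_\sigma(t,0)|,\qquad \lambda_2(\mathcal A)=\lim_{t\to\infty}\frac1t\log\sup_\sigma|{\wedge^2}\Phi_\sigma(t,0)|.$$

These are the worst-case growth rates of lengths and of areas. They are defined for all compact sets of matrices, are continuous in the Hausdorff metric, and are unchanged on passing to convex hulls and measurable signals [7, 22]. We call $\mathcal A$ *critical* if $\lambda=0$, and *simple* if $\lambda_2<2\lambda$. Simplicity is the continuous-time form of Morris's rank one property [16].

**Proposition 2.1.**

1. *The transition matrices $\Phi_\sigma(t,s)$, $t\ge s$, of a simple critical set are uniformly bounded.*
2. *Among finite critical sets with the Hausdorff metric, the simple ones are open and dense.*
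3. *A critical set is simple if, for each $p$, the two largest eigenvalues of $A_p+A_p^\top$ have negative sum. In particular, this holds if $n=2$ and every $A_p$ is Hurwitz.*

The approximating sets in item 2 may have more elements than the given set. For fixed $m$ and $n\ge3$ we claim only openness. The four-dimensional example of [18], which has no periodic worst-case signal, is simple: its transition matrices are tensor products of bounded planar ones with exponentially decaying determinants.

**From now on, except in Example 4.2, $\mathcal A$ is critical and simple.** Fix $\beta>0$ with $\lambda_2<-10\beta$, and put $\|x\|=\sup_{\sigma,\,t\ge0}|\Phi_\sigma(t,0)x|$. Then

$$\|\Phi_\sigma(t,s)\|\le1,\qquad |{\wedge^2}\Phi_\sigma(t,s)|\le Ce^{-10\beta(t-s)}\qquad(t\ge s). \tag{2.2}$$

Constants $C$, and those implied by $O(\cdot)$, never depend on the signal or its period.

Write $\lambda(\theta)=\lambda(\{A_p(\theta)\})$. Where stated, we assume the crossing condition

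**(T)** There is $c_0>0$ such that $\lambda(\theta)/\theta\ge2c_0$ for all small $\theta\ne0$.

It holds, for instance, if $A_p(\theta)=A_p+\theta I$. We also fix the constants

$$J=21^n,\qquad M_1=4^J,\qquad M=2M_1^2,\qquad K=16M.$$

By volume comparison, among any $J+1$ unit vectors there are two at distance at most $1/10$.

### 2.2. Cycles and their coefficients

A *cycle* consists of a $\tau$-periodic signal on $\mathbb R$ and a nonzero solution $X$ of $\dot X=A_\sigma X$, such that $X(\tau)$ is a positive multiple of $X(0)$ and

$$\|X(t)\|\ge K^{-1}e^{-\beta(t-s)}\|X(s)\|\qquad(t\ge s). \tag{2.3}$$

Put $v=X/\|X\|$ and $a=\frac{d}{dt}\log\|X\|$. By (2.2), $a\le0$. A bar denotes the mean over a period, so $\bar a$ is a Floquet exponent.

**Lemma 2.2.** *Each cycle has a periodic row vector $q(t)$ with $qv=1$, $\dot q=q(aI-A_\sigma)$ and $\|q\|\le C$. The projection $\Pi=I-vq$ satisfies $\|\Phi_\sigma(t,s)\Pi(s)\|\le Ce^{-9\beta(t-s)}$ for $t\ge s$.*

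Consequently

$$w(t)=\int_{-\infty}^t\frac{\|X(s)\|^2}{\|X(t)\|^2}\,\Phi_\sigma(t,s)\Pi(s)Q_{\sigma(s)}(v(s),v(s))\,ds$$

is periodic, lies in $\ker q$, and solves $\dot w=(A_\sigma-2aI)w+\Pi Q_\sigma(v,v)$. Define

$$b=qB_\sigma v,\qquad \varphi=qQ_\sigma(v,v),\qquad \psi=q\big(2Q_\sigma(v,w)+N_\sigma(v)\big).$$

All these functions are bounded uniformly over cycles. Replacing $X$ by $-X$ reverses the sign of $\varphi$ and preserves $a,b,\psi$.

*Remark 2.1.* A time translate of a cycle is a cycle. Given a periodic function $k$, we may therefore arrange that $\int_0^tk\ge\bar kt$ for all $t\ge0$, by starting at a minimum of a primitive of $k-\bar k$.

### 2.3. Reduction to scalar equations

Cut off the nonlinear part $f_p(x,\theta)-A_p(\theta)x$ smoothly outside a small fixed ball $\|x\|\le r_0$. We work with this modified system, which agrees with (1.1) in that ball.

The next lemma is the classical Lyapunov–Perron construction (see [1]). We need its constants to be uniform over all cycles.

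**Lemma 2.3.** *For every cycle and all small $\theta$ there is a periodic invariant graph $x=\rho v(t)+h(t,\rho)$, Lipschitz in $\rho\in\mathbb R$, with $qh=0$ and $\|h\|\le C(|\theta|+|\rho|)|\rho|$. On it, $\rho=qx$ satisfies a periodic scalar equation, Lipschitz in $\rho$, which for $|\rho|\le1$ reads*

$$\dot\rho=(a+\theta b)\rho+\varphi\rho^2+\psi\rho^3+O(\theta^2|\rho|+|\theta|\rho^2+\rho^4). \tag{2.4}$$

*For every solution $x$ with the signal of the cycle, this equation has a solution with*

$$|\rho(t)-q(t)x(t)|\le C(|\theta|+\|x(0)\|)\|x(0)\|\qquad(t\ge0). \tag{2.5}$$

We call it the *reduced equation*. In the variable $y=1/\rho$ it becomes

$$\dot y=-(a+\theta b)y-\varphi-\psi\rho+O(\theta^2|y|+|\theta|+\rho^2). \tag{2.6}$$

Let $\rho_+>0>\rho_-$ be two solutions, with $R=\max(\rho_+,|\rho_-|)\le1$, and put $D=1/\rho_++1/|\rho_-|$. Subtracting the two copies of (2.6) cancels $\varphi$. Since $(\rho_++|\rho_-|)/D=\rho_+|\rho_-|$, we obtain

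$$\dot D/D=-(a+\theta b)-(\psi+O(R))\,\rho_+|\rho_-|+O(\theta^2+|\theta|R). \tag{2.7}$$

We next pass from arbitrary signals to cycles. Closing arguments of this kind are familiar for linear systems [10, 17]. Write $\hat x=x/\|x\|$. For $0<\eta\le1/10$, call a nonzero solution segment $x:[0,\tau]\to\mathbb R^n$ *$\eta$-closed* if

$$\max\|x\|\le M\min\|x\|,\qquad \|x(\tau)\|\ge\tfrac12\|x(0)\|,\qquad \|\hat x(\tau)-\hat x(0)\|\,\|x(0)\|\le\eta\min\|x\|.$$

**Lemma 2.4.** *For each $\eta$ there are $T,\varepsilon>0$ with the following property. Let $x$ be $\eta$-closed, with $\tau\ge T$, $|\theta|\le\varepsilon$ and $\max\|x\|\le\varepsilon$. Then the periodic extension of its signal carries a cycle whose reduced equation has a solution with*

$$\big|\rho(t)-\|x(t)\|\big|\le4\eta\|x(t)\|\qquad(0\le t\le\tau).$$

We use two kinds of closed segments.

- A segment is *rising* if it is $\frac1{10}$-closed and $\|x(\tau)\|\ge4\|x(0)\|$.
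- A segment is *$\eta$-lingering* if it is $\eta$-closed, $\|x(\tau)\|\ge(1-\eta)\|x(0)\|$, and $\tau\ge4/\min\|x\|^2$.

By (2.2), $\frac d{dt}\log\|x\|\le C(|\theta|+\|x\|)$. Both kinds are therefore long when $\theta$ and $x$ are small, and Lemma 2.4 applies. It gives $\rho(\tau)>\rho(0)$ for a rising segment and $\rho(\tau)\ge(1-9\eta)\rho(0)$ for a lingering one.

**Lemma 2.5.** *A solution whose norm increases from $r$ to $M_1r$ contains a rising segment in the shell $r\le\|x\|\le M_1r$. A solution that stays in the shell $r\le\|x\|\le Mr$ for time $C(\eta)r^{-2}$ contains an $\eta$-lingering segment.*

*Proof.* Stop the first solution when its norm reaches $M_1r$. For $0\le j\le J$, let $t_j$ be the last time at which its norm is $4^jr$. Two of the directions $\hat x(t_j)$ are within $1/10$ of each other, and the segment between them is rising.

Sample the second solution at intervals of length $4r^{-2}$. Among a number of samples depending only on $\eta$ and $n$, two are within $\eta r/2$ of each other. The segment between them is $\eta$-lingering. ∎

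**Lemma 2.6.** *There are cycles with $\bar a$ arbitrarily close to zero. If (T) holds, then:*

1. *For every small $\theta>0$, some cycle has $\bar a+\theta\bar b\ge c_0\theta/2$.*
2. *Every cycle has a periodic Lipschitz function $H$ with $|H|\le C$ and $-b\le\dot H+C|a|-c_0$.*

*Proof.* We apply the preceding lemmas to linear families. Their reduced equations are linear, so the error in (2.4) is $O(\theta^2|\rho|)$.

For $\theta>0$ the family $A_p+\theta I$ has positive exponent, and hence has rising segments. These give a cycle with $\bar a+\theta+O(\theta^2)>0$. The same argument for $A_p(\theta)-c_0\theta I$ proves item 1.

For item 2, fix a small $\theta_*<0$. The solutions of the linear system $\{A_p(\theta_*)\}$ decay uniformly at rate $\frac32c_0|\theta_*|$. By (2.4), the function $k=a/|\theta_*|-b+c_0$ therefore satisfies $\int_s^tk\le C$ for all $s\le t$. The function $H(s)=-\sup_{t\ge s}\int_s^tk$ is bounded, periodic and Lipschitz, and $\dot H\ge k$. ∎

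*Remark 2.2.* The proofs use only that $N_p$ is odd, homogeneous of degree three and locally Lipschitz. We may therefore add $s\|x\|^2x$ to every subsystem. This replaces $\psi$ by $\psi+s$.

## 3. Stability analysis

### 3.1. The first Lyapunov coefficient

For $c\in\mathbb R$, a *$c$-subsolution* on a cycle is a Lipschitz function $\rho:[0,\tau]\to(0,\infty)$ such that

$$\dot\rho\le a\rho+\varphi\rho^2+(\psi-c)\rho^3\ \text{ a.e.},\qquad \rho(\tau)\ge\rho(0),\qquad\max\rho\le K\min\rho.$$

The *first Lyapunov coefficient* is

$$\ell=\sup\{c:\text{ there are $c$-subsolutions with $\max\rho$ arbitrarily small}\}.$$

The cycle may vary with the subsolution. Thus $\ell$ is the largest cubic damping that small periodically switched motions can withstand. It depends only on $A_p,Q_p,N_p$, and it increases by exactly $s$ under the change in Remark 2.2.

**Theorem 3.1.** *Let $\mathcal A$ be critical and simple, and consider (1.1) at $\theta=0$.*

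1. *If $\ell<0$, the origin is locally uniformly asymptotically stable. For all small $r$ and all $t\ge0$,*
$$C^{-1}(r^{-2}+t)^{-1/2}\le\sup_{\sigma,\ \|x(0)\|\le r}\|x(t)\|\le C(r^{-2}+t)^{-1/2}.$$
2. *If $\ell>0$, it is not. Arbitrarily near the origin there start periodically switched solutions that either leave the ball $\|x\|\le r_0$ or stay bounded away from zero.*
3. *We always have $\ell>-\infty$. For fixed $A_p,Q_p$, the cubic terms $(N_p)$ with $\ell=0$ form a closed set of measure zero.*

The proof rests on the following lemma, which uses the sign of $a$ to remove closing errors.

**Lemma 3.2.** *Fix $c$, and let $\kappa>0$ be small. Suppose that a Lipschitz function on a cycle satisfies $r\le\rho\le8Mr$ and*

$$\dot\rho\le(1-\kappa)a\rho+\varphi\rho^2+(\psi-c)\rho^3\quad\text{on }[0,\tau]. \tag{3.1}$$

*Suppose also that either $\rho(\tau)\ge\rho(0)$, or $\tau\ge r^{-2}$ and $\rho(\tau)\ge(1-\kappa)\rho(0)$. Then there is a $(c-C\kappa)$-subsolution between $\rho$ and $2\rho$.*

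*Proof.* Put $y=1/\rho$ and $\tilde y=y-\frac\kappa r(1+jt/\tau)$, where $j=0$ in the first case and $j=2$ in the second. Then $\tilde y(\tau)\le\tilde y(0)$ and $(1-24M\kappa)y\le\tilde y\le(1-\kappa)y$. Since $a\le0$,

$$\dot{\tilde y}\ge-(1-\kappa)ay-\varphi-\frac{\psi-c}{y}-2\kappa r\ge-a\tilde y-\varphi-\frac{\psi-c+C\kappa}{\tilde y}.$$

Hence $1/\tilde y$ is the required subsolution. ∎

**Proposition 3.3.** *Let $\ell<0$. For all small $\theta$, all small $x(0)$ and all signals,*

$$\|x(t)\|\le C(\|x(0)\|^{-2}+t)^{-1/2}+C|\theta|^{1/2}\qquad(t\ge0).$$

*If (T) holds and $\theta\le0$, the last term can be omitted.*

*Proof.* Fix $c<0$ with $\ell<2c$. Choose $\eta$ so that Lemma 3.2, with $\kappa=10\eta$, produces $2c$-subsolutions. Let $\delta>0$ be small. Call a radius $r$ *admissible* if $|\theta|\le\delta r^2$, or if (T) holds and $\theta\le0$.

We claim that, for small $\theta$, no sufficiently small segment with admissible $\min\|x\|$ is rising or $\eta$-lingering. Suppose there is one, and let $\rho$ be given by Lemma 2.4.

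*Case 1:* $|\theta|\le\delta\min\|x\|^2$. The terms of (2.4) involving $\theta$ or $\rho^4$ total at most $|c|\rho^3$. So (3.1) holds.

*Case 2:* (T) holds and $\theta\le0$. Put $\rho_1=\rho e^{-|\theta|H}$, with $H$ from Lemma 2.6. Then

$$\dot\rho_1/\rho_1\le(1-C|\theta|)a+\varphi\rho_1+\psi\rho_1^2-c_0|\theta|+O(\theta^2+|\theta|\rho+\rho^3).$$

Thus $\rho_1$ satisfies (3.1), and $\rho_1(\tau)/\rho_1(0)=\rho(\tau)/\rho(0)$.

In either case Lemma 3.2, with $r=\frac12\min\|x\|$, gives a small $2c$-subsolution. This contradicts $\ell<2c$ and proves the claim.

Now let $r$ be small and admissible. By Lemma 2.5, a solution starting in the ball of radius $r$ stays in the ball of radius $M_1r$. Likewise, a solution starting in the ball of radius $R=2M_1r$ stays in the ball of radius $Mr$. It must then reach the ball of radius $r$ within time $Cr^{-2}$, after which its norm is at most $R/2$.

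So a bound $R$ on the norm is permanently halved within time $CR^{-2}$. Repeating this while the radii remain admissible, and summing the times, proves the estimate. ∎

*Proof of Theorem 3.1.* The upper bound in item 1 is Proposition 3.3. For the lower bound, fix $t>0$ and take a cycle with $|\bar a|\le1/t$. By averaging over time translates, we may assume $\int_0^t|a|\le1$. Start two reduced solutions at $\rho_\pm(0)=\pm r/2$. By (2.7) and the upper bound,

$$\dot D(s)\le|a(s)|D(s)+C(r^{-2}+s)^{-1/2}.$$

Hence $1/\rho_+(t)\le D(t)\le C(r^{-2}+t)^{1/2}$, as required.

For item 2, fix $c\in(0,\ell)$ and take a small $c$-subsolution $\rho$. By (2.4), there is $\delta>0$, depending only on $c$ and the system, such that

$$\rho\text{ is a subsolution of the reduced equation whenever }|\theta|\le\delta\min\rho^2. \tag{3.2}$$

The periodic extension of $\rho$ can only jump downwards. So the reduced solution starting at $\rho(0)$ stays above $\min\rho$ for all $t\ge0$. The corresponding solution on the graph solves (1.1) as long as $\|x\|\le r_0$.

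For item 3, use Remark 2.2 to arrange that $\psi\ge1$ on all cycles. If the new coefficient were negative, small solutions would tend to zero uniformly. But for the cycles used in item 1, (2.7) now gives $\dot D\le|a|D$, so $D(t)\le eD(0)$ however large $t$ is. The new coefficient is therefore nonnegative, and $\ell>-\infty$.

Finally, a change of the $N_p$ changes $\psi$ by at most a constant times its size. So $\ell$ is either identically $+\infty$ or a Lipschitz function of $(N_p)$. Adding $s|x|^2x$, with $s>0$, increases every $\psi$, and hence any finite $\ell$, by at least $s/C$. Each line in this direction thus contains at most one zero of $\ell$, and Fubini's theorem finishes the proof. ∎

*Remark 3.1.* The sign of $\ell$ does not depend on our auxiliary choices. Indeed, $\ell<0$ exactly when the origin is locally uniformly asymptotically stable after adding $s|x|^2x$ for some $s>0$. Similarly, $\ell>0$ exactly when this stability fails for some $s<0$.

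### 3.2. A closed formula under an additional assumption

Consider the following condition on the linearization.

**(F)** There is a finite set $Z$ that meets the closure of every trajectory of $\dot x\in\operatorname{conv}(\mathcal A)x$ with $\|x(t)\|=1$ for all $t\ge0$.

It holds if the limit set of each such trajectory is one of finitely many equilibria, periodic orbits or tori.

**Theorem 3.4.** *Let $\mathcal A$ be critical and simple, and assume (F). Then*

$$\ell=\lim_{\delta\downarrow0}\ \sup_{\text{cycles with }|\bar a|\le\delta}\left(\bar\psi+\frac{\bar\varphi^{\,2}}{4|\bar a|}\right). \tag{3.3}$$

*When $\bar a=0$, the quotient means $0$ if $\bar\varphi=0$ and $+\infty$ otherwise. Condition (F) holds whenever $n=2$ and every $A_p$ is Hurwitz.*

The proof is in Appendix B. For a single subsystem with a simple zero eigenvalue, (3.3) gives $+\infty$ at a transcritical point and the usual cubic coefficient at a pitchfork.

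## 4. Consequences for bifurcations

### 4.1. The bifurcation theorem

The *amplitude* of a periodic solution is its maximal norm. If every $A_p$ is Hurwitz, small nonzero periodic solutions are necessarily nonconstant.

**Theorem 4.1.** *Let $\mathcal A$ be critical and simple, and assume (T).*

1. *(Supercritical case.) Suppose $\ell<0$. There is a neighbourhood $U$ of the origin such that, for all small $\theta$, all signals and all $x(0)\in U$,*
$$\|x(t)\|\le C(\|x(0)\|^{-2}+t)^{-1/2}+C\sqrt{\max(\theta,0)}.$$
*In particular, no nonzero periodic solution meets $U$ when $\theta\le0$. For every small $\theta>0$, some periodic signal has two periodic solutions with amplitudes between $C^{-1}\sqrt\theta$ and $C\sqrt\theta$.*

2. *(Subcritical case.) Suppose $\ell>0$. For every small $\theta<0$ there is a nonzero periodic solution, and these can be chosen with amplitude tending to zero as $\theta\uparrow0$. Along a sequence $\theta_k\uparrow0$, the amplitude is at most $C\sqrt{|\theta_k|}$. In particular, the largest ball about the origin that is attracted to it under all signals shrinks to a point.*

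*Proof.* The estimate in item 1 is Proposition 3.3. For $\theta>0$, take the cycle from item 1 of Lemma 2.6, and let $P$ be the period map of its reduced equation. This is an increasing homeomorphism of $\mathbb R$ fixing zero. By (2.4), it moves all sufficiently small $\rho\ne0$ away from zero.

The iterates of a small positive point and of a small negative point are therefore monotone. By the estimate, they converge to fixed points. These give periodic solutions $\rho_+>0>\rho_-$ with $|\rho_\pm|\le C\sqrt\theta$. Averaging (2.7) over a period yields

$$c_0\theta/2\le\bar a+\theta\bar b\le C\max(\rho_+|\rho_-|)+O(\theta^{3/2}).$$

So at some time both $\rho_+$ and $|\rho_-|$ are at least $C^{-1}\sqrt\theta$.

For item 2, take a small subsolution $\rho$ as in (3.2), and let $-\delta\min\rho^2\le\theta<0$. The period map of its cycle satisfies $P(\rho(0))\ge\rho(0)$. The points $s_k=P^{-k}(\rho(0))$ are thus nonincreasing, and $P(s_k)\ge s_k$.

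Averaging item 2 of Lemma 2.6 gives $\bar a+\theta\bar b\le-c_0|\theta|$. Hence $P(s)<s$ for all sufficiently small $s>0$, and $s_k$ converges to a positive fixed point. By comparison in backward time, the corresponding periodic solution lies below $\rho$. Its amplitude is at most $C\max\rho$, which can be made arbitrarily small. At $\theta=-\delta\min\rho^2$ this is at most $C\sqrt{|\theta|}$, because $\max\rho\le K\min\rho$. ∎

If the quadratic terms do not average out, the loss of stability is more abrupt. Let $\varphi^*=\limsup_{\bar a\to0}\bar\varphi\ge0$, where the limit is taken over cycles.

**Proposition 4.2.** *If $\varphi^*>0$, then $\ell=+\infty$. Moreover, there is $r_1>0$ such that, for all small $r$ and $|\theta|\le r/C$, some solution with $\|x(0)\|\le3r$ reaches norm $r_1$.*

*Proof.* Put $\kappa=\varphi^*/3$ and choose a cycle with $\bar a/r+\bar\varphi\ge2\kappa$. By Remark 2.1, we may assume $\int_0^t(a/r+\varphi)\ge2\kappa t$. Start at $\rho(0)=2r$. While $r\le\rho\le2r_1$, equation (2.6) gives $\dot y\le-(a/r+\varphi)+\kappa$, provided $r_1$ and $|\theta|/r$ are small. Hence $y(t)\le y(0)-\kappa t$, and $\rho$ reaches $2r_1$.

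This instability at $\theta=0$ holds for all cubic terms. Theorem 3.1 and Remark 2.2 then give $\ell=+\infty$. ∎

### 4.2. Planar systems

Let $n=2$ and let every $A_p$ be Hurwitz. In [21, Theorem 4.1], linear stability is lost either through a singular convex combination or through a closed worst-case rotation. We determine the nonlinear bifurcation in the nondegenerate form of each case.

**Corollary 4.3.** *Suppose a convex combination $A_*=\sum u_pA_p$ is singular, with right and left null vectors $v_*$ and $q_*$. If $\sum u_p\,q_*Q_p(v_*,v_*)\ne0$, then $\varphi^*>0$. Under (T), the bifurcation is therefore subcritical.*

*Proof.* Zero is a simple eigenvalue of $A_*$, so we may normalize $\|v_*\|=q_*v_*=1$. Use the subsystems in turn for times $u_p\tau$. The monodromy matrix is $I+\tau A_*+O(\tau^2)$. As $\tau\to0$ we obtain cycles with $\bar a\to0$, $v\to\pm v_*$ and $q\to\pm q_*$. Thus $\bar\varphi\to\pm\sum u_p\,q_*Q_p(v_*,v_*)$. ∎

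For the second mechanism, use polar coordinates $(r,\vartheta)$ at $\theta=0$. Subsystem $p$ has $\dot r=rR_p(\vartheta)+O(r^2)$ and $\dot\vartheta=\Theta_p(\vartheta)+O(r)$. Where $\Theta_p>0$, write

$$dr/d\vartheta=F_p(r,\vartheta)=\alpha_{p,1}r+\alpha_{p,2}r^2+\alpha_{p,3}r^3+O(r^4).$$

We say that the worst case is a *nondegenerate rotation* if there is a continuous $\pi$-periodic function $\alpha$ of mean zero with these properties.

- $R_p\le\alpha\Theta_p$ for all $p$, and equality implies $\Theta_p>0$.
- Equality holds for exactly one index $p(\vartheta)$, except at finitely many angles $\vartheta_j\in[0,2\pi)$, where it holds for exactly two.
- At each $\vartheta_j$, the two functions $\alpha_{p,1}$ have different derivatives.

Put $E(\vartheta)=\exp\int_0^\vartheta\alpha$. Then $r/E$ is nonincreasing along all linear solutions, and constant along the worst-case rotation. Write $[\,\cdot\,]_j$ for the difference between the two subsystems at $\vartheta_j$.

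**Proposition 4.4.** *For a nondegenerate rotation, put*

$$L=\int_0^{2\pi}\alpha_{p(\vartheta),3}\,E^2\,d\vartheta+\sum_j\frac{E(\vartheta_j)^2\,[\alpha_{p,2}]_j^2}{2\,\big|[\alpha_{p,1}']_j\big|}.$$

*If $L<0$, then $\ell<0$. If $L>0$, then $\ell>0$ and the origin is Lyapunov unstable at $\theta=0$.*

*Proof.* Let $F$ equal $F_{p(\vartheta)}$ away from the $\vartheta_j$, and the larger of the two relevant $F_p$ near each $\vartheta_j$. For small $r$, the integral curves of $dr/d\vartheta=F$ are trajectories of (1.1) with one switch near each $\vartheta_j$. Along them, $y=E/r$ satisfies

$$-\frac{dy}{d\vartheta}=\max_p\big((\alpha_{p,1}-\alpha)y+\alpha_{p,2}E+\alpha_{p,3}E^2/y\big)+O(y^{-2}),$$

where the maximum is over the relevant indices.

The maximum is attained by $p(\vartheta)$ except within $O(1/y)$ of the $\vartheta_j$. There the graph of the excess is, to leading order, a triangle of height $E|[\alpha_{p,2}]_j|$ and slope $|[\alpha'_{p,1}]_j|\,y$. The term $\alpha_{p(\vartheta),2}E$ changes sign under $\vartheta\mapsto\vartheta+\pi$, so it integrates to zero. One turn therefore changes $y$ by $-L/y+O(y^{-2})$, and the return map is $r\mapsto r+Lr^3+O(r^4)$.

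If $L>0$, these trajectories spiral out to a fixed radius. So the origin is unstable and $\ell\ge0$.

Suppose $L<0$. By the intermediate value theorem, through each small $z\ne0$ there passes a closed integral curve of $dr/d\vartheta=F+\delta r^3$, for some $\delta\in(0,C]$. Every subsystem crosses this curve strictly inwards, so the origin is stable. Moreover, a solution that comes close enough to $z$ subsequently remains a definite distance inside the curve. Hence $z$ is not a limit point of any solution. By Theorem 3.1, $\ell\le0$.

Adding $s|x|^2x$ changes $L$ continuously and changes any finite $\ell$ strictly monotonically. Both inequalities for $\ell$ are therefore strict. ∎

*Example 4.1.* Let

$$A_1=\begin{pmatrix}-\mu&-2\\1/2&-\mu\end{pmatrix},\qquad A_2=\begin{pmatrix}-\mu&-1/2\\2&-\mu\end{pmatrix},$$

$$f_1=A_1x+x_1x-s|x|^2x,\qquad f_2=A_2x-s|x|^2x.$$

Both $\Theta_p$ are positive. The mean of $\alpha=\max_pR_p/\Theta_p$ is positive at $\mu=0$ and decreases strictly to $-\infty$. Choose $\mu>0$ so that it vanishes. The function

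$$R_1\Theta_2-R_2\Theta_1=-\tfrac32\mu\cos2\vartheta-\tfrac{15}8\sin2\vartheta$$

has simple zeros, so the rotation is nondegenerate. Here $\alpha_{1,2}=\cos\vartheta/\Theta_1$, $\alpha_{2,2}=0$ and $\alpha_{p,3}=-s/\Theta_p$. Hence $L=L_0-sL_1$ with $L_0,L_1>0$, and the origin is unstable for $0<s<L_0/L_1$.

Nevertheless, each fixed periodic signal makes the origin locally asymptotically stable. This is clear if its Floquet multipliers lie inside the unit circle. Otherwise one multiplier is $\pm1$, and the corresponding solution has constant $r/E$, so it follows the worst-case rotation. The nonlinear terms are radial, so the line through this solution is a centre manifold. On it,

$$dy/d\vartheta=-\alpha_{p(\vartheta),2}E+sE^2/(\Theta_{p(\vartheta)}y).$$

Thus $y$ increases over every full turn, and stability follows from the centre manifold theorem. ∎

### 4.3. The role of simplicity

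*Example 4.2.* Let $V$ be a smooth vector field on $S^3$ without zeros or closed orbits, which exists by Kuperberg's theorem [13]. For a nonzero row vector $u\in\mathbb R^4$ with $z=u/|u|$, put

$$\Omega(u)=e^{-1/|u|^2}\big(z^\top V(z)-V(z)^\top z\big),\qquad\Omega(0)=0.$$

This is a smooth skew-symmetric matrix function. For $x\in\mathbb R^{2\times4}$ with rows $x_1,x_2$, and $|\theta|<1/4$, define

$$f_p(x,\theta)=(W_p+\theta I)x+x\,\Omega(x_1+x_2),\qquad W_1=W_2^\top=\begin{pmatrix}-2&3\\1&-2\end{pmatrix}.$$

The linearized subsystems are Hurwitz. The matrix $\frac12(W_1+W_2)$ is singular and negative semidefinite, and is the symmetric part of each $W_p$. So $\lambda(\theta)=\theta$.

Suppose $x$ is a nonzero periodic solution. Since $\det(xx^\top)$ decays exponentially, $x$ has rank one. Write $x=\omega z$, where $\dot\omega=(W_\sigma+\theta I)\omega$ and the unit row vector $z$ solves $\dot z=z\Omega$. If $\omega_1\omega_2<0$ for all time, then $|\omega_1|+|\omega_2|$ decays. So, after a change of sign, $\omega$ eventually lies in the invariant nonnegative quadrant. Then $z=(x_1+x_2)/|x_1+x_2|$ is periodic and follows $V$ with positive speed, which is impossible.

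Stability is thus lost without any periodic solution on either side, and neither conclusion of Theorem 4.1 holds. The example also shows that the assertion about periodic solutions in [21, Theorem 4.2] does not extend to dimension eight. ∎

## 5. Conclusion

At a transversal crossing of a simple critical exponent, and for generic cubic terms, a switched system loses stability either supercritically or subcritically. The sign of one coefficient decides which, whether or not the worst-case signals are periodic.

Three questions remain open. We do not know whether simplicity is dense among critical Hurwitz tuples of a fixed length when $n\ge3$. We do not know whether (3.3) holds without (F). Finally, outside Propositions 4.2 and 4.4, we have shown that $\ell>0$ excludes asymptotic stability, but not that it excludes Lyapunov stability.

## Appendix A. Technical proofs from Section 2

### A.1. Proof of Proposition 2.1

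For item 1, we show by induction on the dimension that $\lambda\le0$ and $\lambda_2<0$ imply boundedness. The second condition is vacuous in dimension one. For irreducible sets, $\lambda\le0$ implies boundedness by Barabanov's theorem [2].

Otherwise the matrices are block upper triangular. By induction, the diagonal blocks $\Phi_1,\Phi_2$ are nonexpanding in suitable norms. Products of their entries are $2\times2$ minors of $\Phi$. So for large $T$, one of the two blocks has norm at most $1/2$ on each interval $[kT,(k+1)T]$.

The off-diagonal block is $\int_0^t\Phi_1(t,s)A^{12}_{\sigma(s)}\Phi_2(s,0)\,ds$. An interval on which $\Phi_1$ contracts contributes $O(2^{-j})$, where $j$ counts the later such intervals in $[0,t]$. The same holds for $\Phi_2$, counting earlier intervals. The total is bounded.

For item 2, openness follows from continuity. For density, let $\mathcal K$ be the sum of $\operatorname{conv}\mathcal A$ and the closed Frobenius ball of radius $\varepsilon$. We claim that $\mathcal K$ is simple. Subtract a multiple of $I$ to make it critical. It is irreducible, so it has a norm that is nonincreasing along all solutions. Let $\mathcal B$ be the unit ball.

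For a plane $S$ and a time-one transition matrix $\Phi$ of a measurable signal, consider

$$\operatorname{area}\Phi(\mathcal B\cap S)\,/\operatorname{area}(\mathcal B\cap\Phi S)\le1.$$

This ratio is continuous on a compact set, multiplicative under concatenation, and comparable to the Euclidean area factor. If its maximum is less than one, then $\lambda_2<0$.

Otherwise some $\Phi$ is an isometry on a plane. Then two independent solutions $x_1,x_2$, with the same signal $A(t)$, have constant norms on $[0,1]$. Choose an interior time at which both satisfy the equation, and norming functionals $q_i$ for $x_i(t)$. Then

$$q_iA(t)x_i(t)=0\ge q_iAx_i(t)\qquad\text{for all }A\in\mathcal K.$$

So $\mathcal K$ has two nonproportional supporting functionals at $A(t)$. This is impossible, because each point of $\mathcal K$ belongs to a Euclidean ball contained in $\mathcal K$. The claim follows.

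By continuity, $\mathcal A+\mathcal S$ is simple for a sufficiently dense finite subset $\mathcal S$ of the $\varepsilon$-ball. Subtracting $\lambda(\mathcal A+\mathcal S)I$, which tends to zero with $\varepsilon$, makes it critical.

For item 3, the logarithmic derivative of a Euclidean area is at most half the sum of the two largest eigenvalues of $A_\sigma+A_\sigma^\top$ (see [19]). ∎

### A.2. Proof of Lemma 2.2

Normalize $\|X(s)\|=1$. For a unit vector $z$, write $\Phi(t,s)z=k(t)X(t)+z^\perp(t)$, with $z^\perp$ Euclidean-orthogonal to $X$. By (2.2), $|z^\perp(t)|\le Ce^{-10\beta(t-s)}/\|X(t)\|$. Differentiating the decomposition gives

$$\dot k=\frac{\langle(A_\sigma+A_\sigma^\top)z^\perp,X\rangle}{|X|^2}=O\big(e^{-10\beta(t-s)}\|X(t)\|^{-2}\big).$$

By (2.3), this is integrable with a uniform bound. Define $q(s)z=\lim_{t\to\infty}k(t)$. Then $q$ is bounded and periodic, $qv=1$, and $q/\|X\|$ solves the adjoint equation.

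If $q(s)z=0$, integrating $\dot k$ from $t$ to $\infty$ and using (2.3) gives $|k(t)|\le Ce^{-10\beta(t-s)}\|X(t)\|^{-2}$. Therefore

$$\|\Phi(t,s)z\|\le Ce^{-10\beta(t-s)}/\|X(t)\|\le Ce^{-9\beta(t-s)}.\qquad∎$$

### A.3. Proof of Lemma 2.3

Write the modified system as $\dot x=A_\sigma x+g(t,x)$. By taking $r_0$ and $\theta$ small, we make the global Lipschitz constant of $g$ as small as needed, and at most $\beta/2$. With $r_0$ fixed, (2.1) holds globally, and the local Lipschitz constant of $g$ is at most $C(|\theta|+\|x\|)$.

Put $G(t,u)=\Phi(t,u)\Pi(u)$ for $u\le t$, and $G(t,u)=-\Phi(t,u)v(u)q(u)$ for $u>t$. By Lemma 2.2 and (2.3),

$$e^{2\beta(t-u)}\|G(t,u)\|\le Ce^{-\beta|t-u|}. \tag{A.1}$$

*The graph.* Use the weighted norm $\sup_{t\le s}e^{2\beta(t-s)}\|x(t)\|$. The solutions on $(-\infty,s]$ with finite weighted norm and $q(s)x(s)=\rho$ are exactly the solutions of

$$x(t)=\rho\,\Phi(t,s)v(s)+\int_{-\infty}^sG(t,u)g(u,x(u))\,du.$$

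By (A.1), the right side is a contraction, uniformly over cycles. Its fixed point is Lipschitz in $\rho$ and satisfies $\|x(t)\|\le C|\rho|e^{2\beta(s-t)}$. Set $h(s,\rho)=\Pi(s)x(s)$.

Periodicity follows from uniqueness. The graph is invariant because finiteness of the weighted norm does not depend on $s$. Since $\|g\|\le C(|\theta|\|x\|+\|x\|^2)$ and $4\beta<9\beta$, the integral formula gives the stated bound on $h$.

*The expansion.* On the graph, $\dot\rho=a\rho+qg$. The function $\zeta=\Pi x-\rho^2w$ satisfies

$$\dot\zeta=A_\sigma\zeta+\Pi\big(g-\rho^2Q_\sigma(v,v)\big)-2\rho\,(qg)\,w.$$

The forcing lies in $\ker q$ and is $O(|\theta||\rho|+|\rho|^3)$. In backward time, both it and $\zeta$ grow at rate at most $6\beta<9\beta$. Variation of constants from $-\infty$ therefore gives $\zeta=O(|\theta||\rho|+|\rho|^3)$. Substituting $x=\rho v+\rho^2w+\zeta$ into $qg$ and using (2.1) proves (2.4).

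*The estimate (2.5).* Extend the given solution $x$ by zero to $t<0$. By (A.1), the equation

$$z(t)=G(t,0)x(0)+\int_{\mathbb R}G(t,u)\big(g(u,x)-g(u,x-z)\big)\,du$$

has a solution with $\|z(t)\|\le C\|x(0)\|e^{-2\beta t}$ on $\mathbb R$. It has the same jump as $x$ at zero. So $x-z$ is a solution, and it lies on the graph.

For $t\ge0$, applying $q(t)$ leaves only the integral over $u>t$. Since $\|x(u)\|\le\|x(0)\|e^{\beta u/2}$,

$$|q(t)z(t)|\le C(|\theta|+\|x(0)\|)\|x(0)\|\int_t^\infty e^{\beta(u-t)}e^{\beta u/2}e^{-2\beta u}\,du.$$

The integral is bounded, so $\rho=q(x-z)$ satisfies (2.5). ∎

### A.4. Proof of Lemma 2.4

We choose $\delta$ small in terms of $\eta$, then $T$ large, and then $\varepsilon$ small. Put $r=\min\|x\|$, and divide $[0,\tau]$ into blocks $[t_j,t_{j+1}]$ with lengths in $[T,2T]$. For $s\le t$ in one block,

$$\|x(t)-\Phi(t,s)x(s)\|\le CT\varepsilon Mr\le\delta r/2. \tag{A.2}$$

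Suppose $\|z-x(t_j)\|\le r/8$. We claim:

- (a) $\|\Phi(t,t_j)z-x(t)\|\le\|z-x(t_j)\|+\delta r$ throughout the block.
- (b) Some positive multiple of $\Phi(t_{j+1},t_j)z$ is within $\delta r$ of $x(t_{j+1})$.

Part (a) follows from (2.2) and (A.2). For (b), let $z'$ and $x'$ be the images of $z$ and $x(t_j)$ under $\Phi(t_{j+1},t_j)$. They have norms at least $r/2$ and differ by at most $r/8$. They span an area at most $Ce^{-10\beta T}r^2$. So for large $T$, some multiple of $z'$ is within $\delta r/2$ of $x'$. The multiple is positive, since nonpositive multiples are at distance at least $3r/8$ from $x'$. Now (A.2) gives (b).

Consider the closed convex cone generated by the ball of radius $\delta r$ about $x(\tau)$. Multiplication by $\|x(0)\|/\|x(\tau)\|$ takes this ball to within $(\eta+2\delta)r\le r/8$ of $x(0)$. Applying (b) block by block shows that $\Phi(\tau,0)$ maps the cone into itself. By Brouwer's theorem it has an eigenvector there, with positive eigenvalue. Let $X$ be the corresponding solution for the periodically extended signal.

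On each block, (a) shows that some positive multiple of $X$ is within $\eta'r$ of $x$, where $\eta'=\eta+3\delta$. So $k=\|X\|/\|x\|$ varies on each block by a factor at most $(1+\eta')/(1-\eta')\le2$.

Extend $\|x\|$ periodically from $[0,\tau)$. At multiples of $\tau$, the function $k$ then jumps by the factor $\|x(\tau)\|/\|x(0)\|\ge1/2$. An interval $[s,t]$ meets at most $(t-s)/T+2$ blocks, so

$$\|X(t)\|/\|X(s)\|\ge M^{-1}4^{-2-(t-s)/T}.$$

For $T\ge\beta^{-1}\log4$ this gives (2.3). We have therefore constructed a cycle.

Let $t'$ be the right endpoint of the block containing $t\in[0,\tau]$. By (b), (A.2) and the bound on $q$,

$$\frac{q(t)x(t)}{\|X(t)\|}=\frac{q(t')\Phi(t',t)x(t)}{\|X(t')\|}=(1+O(\delta))\frac{\|x(t')\|}{\|X(t')\|}.$$

Together with the bound on the variation of $k$, this shows that $q(t)x(t)/\|x(t)\|$ is within $3\eta$ of one. Finally, (2.5) gives a reduced solution within $C\varepsilon Mr\le\eta r$ of $qx$. ∎

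## Appendix B. Technical proofs from Section 3.2

Throughout this appendix $\theta=0$. Condition (F) allows us to close a segment whose norm rises only slightly.

**Lemma B.1.** *Assume (F), fix $0<\xi\le1/10$, and let $r$ be small. Suppose a solution segment lies in the shell $r\le\|x\|\le(1+4\xi)r$, and its final norm is at least $1+\xi/2$ times its initial norm. Then some cycle has a reduced solution with $\rho(\tau)\ge\rho(0)$ and $|\rho/r-1|\le5\xi$ on $[0,\tau]$.*

*Proof.* Put $\gamma=(1+\xi/4)^{1/|Z|}$, and choose $\eta$ with $(1+4\eta)/(1-4\eta)\le\gamma$.

There is $T_0$ such that, for small $r$, every time interval of length $T_0$ in the segment contains a time at which $\hat x$ is within $\eta/4$ of $Z$. Otherwise, rescaling and the Arzelà–Ascoli theorem give a solution of $\dot x\in\operatorname{conv}(\mathcal A)x$ on $[0,\infty)$, with norm in $[1,2]$, whose direction stays away from $Z$. Its norm is nonincreasing. A limit of its time translates therefore has constant norm, contradicting (F).

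Take the first time at which $\hat x$ is within $\eta/4$ of a point of $Z$, and the last time at which it is within $\eta/4$ of that same point. Continue from there with the remaining points of $Z$. This gives at most $|Z|$ intervals, whose complement has length at most $(|Z|+1)T_0$. On the complement the norm grows by a factor at most $1+O(r)$.

On one of the intervals the norm therefore grows by a factor at least $\gamma$. This segment is $\eta$-closed, and it is long when $r$ is small. Lemma 2.4 completes the proof. ∎

*Proof of Theorem 3.4.* Denote the right side of (3.3) by $\ell^*$, and put $\Lambda(s)=\sup(\bar a+s\bar\varphi+s^2\bar\psi)$, the supremum being over all cycles.

*Step 1: $\ell^*=\limsup_{s\downarrow0}\Lambda(s)/s^2$.* The quantity $s^{-2}(\bar a+s\bar\varphi+s^2\bar\psi)$ is at most $\bar\psi+\bar\varphi^2/(4|\bar a|)$. If it is bounded below, then $\bar a=O(s)$. This gives one inequality.

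For the other, we may assume $\bar\varphi\ge0$. If $\bar a<0$, the choice $s=\min(2|\bar a|/\bar\varphi,|\bar a|^{1/4})$ attains the bound up to $2|\bar a|^{1/2}$. If $\bar a=0$, let $s\to0$.

The change in Remark 2.2 shifts $\ell$ and $\ell^*$ equally. So (3.3) follows from the next two steps.

*Step 2: $\ell>0$ implies $\ell^*\ge0$.* The proof of Theorem 3.1 gives solutions of the modified system with $r=\inf_{t\ge0}\|x(t)\|$ positive and arbitrarily small. Fix a small $\xi$, and start at a time when $\|x\|\le(1+\xi)r$.

If the norm later reaches $(1+2\xi)r$, apply Lemma B.1. Otherwise apply Lemma 2.4 to a $\xi$-lingering segment, for which $\tau\ge r^{-2}$. In both cases we obtain a reduced solution with $\rho=(1+O(\xi))r$ and $y(\tau)-y(0)\le C\xi r\tau$.

Put $s=\max\rho$. Since $-ay\ge-a/s$, averaging (2.6) gives $\bar a/s+\bar\varphi+s\bar\psi\ge-C\xi s$ for small $r$. Hence $\ell^*\ge-C\xi$, where $C$ does not depend on $\xi$.

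*Step 3: $\ell^*>0$ implies $\ell\ge0$.* By Step 1 and Remark 2.1, there are $c>0$, arbitrarily small $s$, and cycles with

$$\int_0^t(a/s+\varphi+s\psi)\ge cst\qquad(t\ge0).$$

Fix $\xi$ small in terms of $c$, and start a reduced solution at $(1+\xi)s$. While $s\le\rho\le(1+2\xi)s$, equation (2.6) gives $y(t)\le y(0)-cst/2$. Hence $\rho$ stays above its initial value and reaches $(1+2\xi)s$.

On the graph $\|x\|=(1+O(s))\rho$, so Lemma B.1 applies with $r=s$. By (2.4), it produces a $(-Cs)$-subsolution of size $O(s)$. Thus $\ell\ge0$.

*Step 4: the planar case.* Let $Z_0$ be the set of unit vectors $x$ with $0\in\operatorname{conv}\{A_px\}$. Zero is not interior to this polygon, since otherwise some convex combination would have a positive eigenvalue. So $x$ is an eigenvector of some $A_p^{-1}A_{p'}$ with a negative eigenvalue. This matrix is not a negative multiple of $I$, because $A_p$ and $A_{p'}$ are both Hurwitz. Hence $Z_0$ is finite.

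Add any one unit vector to $Z_0$ to form $Z$. Suppose the closure of a trajectory of constant norm one misses $Z$. Its polar angle is then bounded. Near each unit vector outside $Z_0$, some linear functional increases at a positive rate along all solutions. So the angle is locally injective, hence monotone, hence convergent. The same observation, applied at the limit point, gives a contradiction. ∎
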